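\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\lcb}{lcb}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Scale-Free Convergence of Adaptive Recursive Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a learning rule for recursive programs that adapt their own
decisions, and we bound the number of inputs on which it errs. For $N$
contexts, $A$ actions and a known cost gap $\epsilon$, Bauer, Erwig, Fern and
Pinto state a bound of order $NA\epsilon^{-2}\ln(NA/\delta)$. We show that
their theorem fails when the recursive calls are random, and that no rule can
achieve it for arbitrary costs.

For costs that add up over the calls, such as running time, we prove a stronger
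form of the theorem. Our rule needs no knowledge of the gap, allows ties, and
measures each gap against the worst-case cost of its own context. Its mistake
bound holds for all time and at all accuracies, and it does not depend on the
depth or size of the call tree. Over a wide range of parameters the bound is
$O(NA\epsilon^{-2}\ln(N/\delta))$, which we prove optimal up to a constant
factor.
\end{abstract}

\section{Introduction}

A recursive program often contains choices that its author cannot settle in
advance. For example, a sorting routine can split a list around a pivot or sort
it directly. The value of splitting depends on the lengths of the two pieces,
which are random, and on how well these pieces will be sorted in turn.

As a second example, take a solver that picks a branching heuristic in every
subproblem. A poor choice in a small subproblem wastes a tiny fraction of the
total running time, but it may be repeated exponentially often. Such a choice
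is best judged against the cost of the subproblem in which it is made.

Bauer, Erwig, Fern and Pinto \cite{BEFP} model programs of this kind as
\emph{single adaptive recursive functions (SARFs)}. Each call has one of $N$
contexts, asks a learner (the \emph{adaptive}) for one of $A$ actions, and
reports a cost. Their convergence theorem assumes that the best action in each
context wins by at least $\epsilon$. It states that, for a threshold
$t>4\epsilon^{-2}\ln(NA/\delta)$, their adaptive errs on at most $tNA$ inputs
with probability at least $1-\delta$.

In this paper we correct and strengthen that theorem. We make the following
contributions.
\begin{enumerate}[(1)]
\item
Two counterexamples that delimit the theorem. With random calls the adaptive of
\cite{BEFP} can err forever, and with arbitrary costs every adaptive can be
forced into $2^{\Omega(\sqrt N)}$ mistakes.
\item
An adaptive for additive costs that is told neither the gap nor the range of
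the costs.
\item
A convergence theorem for this adaptive. With $\Lambda=\ln(NA/(\epsilon\delta))$
it gives
\begin{equation}\label{eq:worst}
O\Big(\frac{NA}{\epsilon^{2}}\ln\frac{N\Lambda}{\delta}
      +\frac{NA}{\epsilon}\Lambda^2\Big)
\end{equation}
mistakes in total. The full bound depends on the individual gaps, each taken
relative to its own context, and it can be exponentially smaller than $tNA$.
\item
A lower bound of order $NA\epsilon^{-2}\ln(N/\delta)$ for $\delta\le1/16$. It
matches \eqref{eq:worst} whenever $\epsilon\Lambda^2\le\ln(N/\delta)$ and
$\Lambda\le N/\delta$.
\end{enumerate}

Section~\ref{sec:sarf} examines the theorem of \cite{BEFP} and sets up our
model. In Section~\ref{sec:opt} we define the new adaptive, and in
Section~\ref{sec:conv} we prove the upper and lower bounds. We compare them
with results from reinforcement learning in Section~\ref{sec:rel} and close with
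open questions in Section~\ref{sec:concl}.

\section{Adaptive Recursive Functions}
\label{sec:sarf}

We number the contexts $1,\dots,N$ and assume $A\ge2$. As in \cite{BEFP},
contexts are \emph{descending}, that is, a call only makes calls in lower
contexts. The other hypothesis of \cite{BEFP} is \emph{call-invariance}: once
the actions in lower contexts are fixed, the cost distribution of an action
does not depend on how its context was reached. A \emph{pair} $x=(s,a)$
consists of a context and an action, a \emph{policy} maps contexts to actions,
and a \emph{mistake} is an input on which some call takes a suboptimal action.

\subsection{Principled Adaptives}

The \emph{principled adaptive} of \cite{BEFP} learns from the bottom up. In
each context it selects the first action that has fewer than $t$ updates. When
there is none, the context is \emph{stable}, and from then on the action with
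the least average cost is selected. A cost counts as an update only if all
recursive calls were in stable contexts.

The proof sketch in \cite{BEFP} treats the accepted costs as unbiased samples.
However, whether a cost is accepted can depend on the same random event that
determines its size.

\begin{proposition}\label{prop:bias}
There is a SARF with $N=A=2$, descending contexts, call-invariant costs in
$[0,1]$ and gap $1/4$ on which, for every $t$, the principled adaptive errs on
all but $t$ inputs with probability at least $1/2$.
\end{proposition}

\begin{proof}
The actions of context 1 cost $3/4$ and $1$. Every input has context 2. There
the first action tosses a fair coin and either returns at cost $0$ or calls
context 1 and reports the cost of that call. The second action returns at cost
$1/8$. The optimal expected costs of the two actions are $3/8$ and $1/8$.

With probability $1/2$, at least $t$ of the first $2t-1$ tosses lead to an
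immediate return. Context 1 needs $2t$ calls to become stable, so the first
action then completes its $t$ updates with average $0$. After $t$ trials of the
second action, the first is selected forever.
\end{proof}

\subsection{Arbitrary Costs}

The bias disappears if each pair always calls the same set of contexts, as in
merge sort. In this case a routine change already improves the bound. Assume,
as in \cite{BEFP}, independent cost samples in $[0,1]$ and unique best actions,
and let $\Delta_x$ be the gap of a suboptimal pair. With probability at least
$1-\delta$, the algorithm of Karnin, Koren and Somekh \cite{KKS} finds the best
arm of a bandit with gaps $\Delta_a$ after
$O(\sum_a\Delta_a^{-2}\ln(\ln(e/\Delta_a)/\delta))$ samples. Run one copy per
context with confidence $\delta/N$, and call a context stable when its copy has
stopped. After each input, give a sample to every unstable context that was
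visited and whose requested action calls only stable contexts. The lowest
unstable context visited always receives one. By induction over the contexts,
with probability at least $1-\delta$ there are
$O(\sum_x\Delta_x^{-2}\ln(N\ln(e/\Delta_x)/\delta))$ mistakes.

For random calls no such repair exists, because \cite{BEFP} allows a cost to be
any function of the computation within the call.

\begin{proposition}\label{prop:arb}
Let $b\ge2$, $N=b^2$ and $A=2$. For every adaptive there is a SARF with
descending contexts, call-invariant costs in $\{0,1\}$ and gap $1/2$ on which
it makes at least $\lfloor2^{b-1}/(b+2)\rfloor$ mistakes with probability at
least $1/2$.
\end{proposition}

\begin{proof}
Divide the contexts into $b$ blocks of length $b$. Inputs start at the top of
block $b$. Within a block each context calls the next one, and the last context
of block $i>1$ calls the top of block $i-1$ with probability $1/2$.

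Draw a policy $\theta$ uniformly at random. A call in block 1 costs $0$ if it
and all calls below it follow $\theta$. A call in block $i>1$ costs $0$ if
block $i-1$ is entered and all calls from this one to the end of block $i-1$
follow $\theta$. Every other call costs $1$. Thus $\theta$ is optimal in all
contexts at once, with expected cost at most $1/2$, while a wrong action
costs~$1$.

Compare the execution with one in which every reported cost is $1$. The two
agree until some input enters block 1 or follows $\theta$ on a whole block. In
the second execution the actions are independent of $\theta$, so this has
probability at most $(b+2)2^{-b}$ per input. Every earlier input is a mistake.
A union bound and averaging over $\theta$ give the claim.
\end{proof}

\subsection{Additive Costs}

Some relation between the cost of a call and the costs of its subcalls is
therefore needed. We use the one that running time obeys.

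In an \emph{additive} SARF, a call with pair $x=(s,a)$ draws an \emph{outcome}
$z=(c;s_1,\dots,s_r)$ from an unknown distribution $P_x$, independently of
everything before it. Here $c\ge0$ is a local cost, and $s_1,\dots,s_r<s$ are
the contexts of its $r\ge0$ subcalls. The components of $z$ may be correlated.
The call reports $c$ plus the costs of its subcalls, so the outcome can be
recovered from the feedback. This is a stronger assumption than
call-invariance, and the program of Proposition~\ref{prop:bias} satisfies it.
On the other hand, we need no input distribution. The context of each input may
be chosen by an adversary who sees the past.

From now on $s$ denotes the context of the pair $x$. For a function $f$ on
contexts we write
\[
z^0[f]=\sum_i f(s_i),\qquad z[f]=c+z^0[f],\qquad
P^0_xf=\E\,z^0[f],\qquad P_xf=\E\,z[f].
\]
The expected cost of a policy $\pi$ is $V^\pi(s)=P_{s,\pi(s)}V^\pi$. The optimal
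costs are $Q^*(x)=P_xV^*$ and $V^*(s)=\min_aQ^*(s,a)$, and we fix a policy
$\pi^*$ that attains these minima. The \emph{range} of a context is defined
bottom-up by
\[
R(s)=\max_a\ \esssup_{z\sim P_{s,a}}z[R].
\]
By independence, $R(s)$ is the worst-case cost of a call in context $s$. We
assume that it is finite. We may also assume that it is positive, since a
context of range zero costs nothing and can be deleted. The \emph{relative gap}
of a pair is
\[
\rho(x)=\big(Q^*(x)-V^*(s)\big)/R(s)\in[0,1].
\]
If all costs lie in $[0,1]$, then $\rho(x)$ is at least the ordinary gap.

A call tree can be exponentially large. We control it by weighting each call
with its range. Fix a policy $\pi$ and a starting context $s_0$, let $d(x)$ be
the expected number of calls with pair $x$ in the resulting tree, and put
$\mu(x)=d(x)R(s)/R(s_0)$. Let $\sigma_x^2$ be the variance of $z[V^*]/R(s)$
under $P_x$.

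\begin{lemma}\label{lem:tree}
Let $0\le V\le V^*$ and $W=V^*-V$. Let $\tau_x^2$ be the variance of
$z^0[W]/R(s)$, and put
\[
e(x)=\big(P_xV-V(s)\big)_+/R(s),\qquad g=\sum_x\mu(x)e(x).
\]
\begin{enumerate}[(a)]
\item $\mu(x)$ is at most the probability that the tree uses $x$, and
$\sum_x\mu(x)\le N$.
\item $\sum_x\mu(x)\rho(x)=\big(V^\pi(s_0)-V^*(s_0)\big)/R(s_0)\le g$.
\item $\sum_x\mu(x)\sigma_x^2\le1$ and $\sum_x\mu(x)\tau_x^2\le2g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $z[R]\le R(s)$ almost surely. By induction, the ranges of any set of
calls, none below another, sum to at most $R(s_0)$. The calls in one context
form such a set, and $\pi$ uses only $N$ pairs. This gives (a).

Every call except the root is a subcall of exactly one call. Hence, for every
$f$,
\begin{equation}\label{eq:tel}
\sum_xd(x)\big(P^0_xf-f(s)\big)=-f(s_0),\qquad
\sum_xd(x)\big(P_xf-f(s)\big)=V^\pi(s_0)-f(s_0).
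\end{equation}
Taking $f=V^*$ and $f=V$ in the second identity gives (b).

For (c), first let $f=(V^*)^2/R$. By Cauchy--Schwarz,
$z[V^*]^2\le z[R]\,z[f]\le R(s)z[f]$. Since $P_xV^*\ge V^*(s)$, we get
$R(s)\sigma_x^2\le P_xf-f(s)$. Now use \eqref{eq:tel} and
$V^\pi(s_0)\le R(s_0)$. Next let $f=W^2/R$. In the same way,
\[
R(s)\tau_x^2\le P_x^0f-f(s)+\frac{W(s)^2-(P^0_xW)^2}{R(s)}
\le P_x^0f-f(s)+2\big(W(s)-P_x^0W\big)_+ .
\]
Moreover $W(s)-P_x^0W=P_xV-V(s)-R(s)\rho(x)\le R(s)e(x)$, so the first identity
in \eqref{eq:tel} finishes the proof.
\end{proof}

\section{Optimistic Adaptives}
\label{sec:opt}

Intuitively, our adaptive never waits for a lower context to become stable. It
remembers which subcalls an action made, and it prices them again whenever it
learns more about them. All prices are deliberate underestimates, so an action
keeps being tried until the data rule it out.

\subsection{Estimating Costs}

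Since the ranges are unknown, we need a lower confidence bound that uses only
the nonnegativity of costs. We take the empirical likelihood bound in its
betting form \cite{HT,WR}. Let $\delta\le1/2$, $n=2^j$ and
$\ell_j=2\ln(2N(j+2)^3/\delta)$. Given $y\in[0,\infty)^n$, we call $m>0$
\emph{plausible} if
\[
\prod_{i=1}^n\Big(1+\beta\,\frac{y_i-m}{m}\Big)<e^{\ell_j}
\quad\text{for all }\beta\in[0,1],
\]
and we let $\lcb(y)$ be the infimum of the plausible values. Scaling $y$ scales
$\lcb(y)$ by the same factor. Write $\bar y$ for the average of $y$ and
$v=n^{-1}\sum_i(y_i-\bar y)^2$.

\begin{lemma}\label{lem:lcb}
\begin{enumerate}[(a)]
\item We have $0\le\lcb(y)\le\bar y$. The function $\lcb$ is nondecreasing in
each coordinate and $1$-Lipschitz in the maximum norm.
\item If the $y_i$ are i.i.d.\ with mean $m_0$, then
$\Pr(\lcb(y)>m_0)\le(j+2)e^{-\ell_j/2}$.
\item If $y\in[0,1]^n$ and $0<\lambda\le1/2$, then
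$\lcb(y)\ge\bar y-2\lambda v-2\ell_j/(\lambda n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The factors are nonnegative, nondecreasing in $y_i$ and nonincreasing in $m$.
So the plausible set is closed upwards and $\lcb$ is monotone. Every
$m>\bar y$ is plausible by the AM--GM inequality. Adding $h\ge0$ to $m$ and to
all $y_i$ amounts to replacing $\beta$ by $\beta m/(m+h)$. Therefore
$\lcb(y+h)\le\lcb(y)+h$, and (a) follows.

In (b) we may assume $m_0>0$. Let $F(\beta)$ be the logarithm of the product at
$m=m_0$. It is concave, $F(0)=0$, and $\E e^{F(\beta)}=1$. If
$\lcb(y)>m_0$, then $F(\beta)\ge\ell_j$ for some $\beta$. If $\beta\ge1/n$,
concavity gives $F(2^{-i})\ge\ell_j/2$ for some $i\in\{0,\dots,j\}$. If
$\beta<1/n$, then $\prod_i(1+y_i/(nm_0))\ge e^{\ell_j}$, and this product has
mean at most $e$. By Markov's inequality and $\ell_j\ge2$, each of these $j+2$
events has probability at most $e^{-\ell_j/2}$.

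For (c), let $D=2\lambda v+2\ell_j/(\lambda n)$ and $m=\bar y-D$. We may assume
$m>0$, so $D<1$. Take $\beta=\lambda m$. Since $\ln(1+u)\ge u-u^2$ for
$|u|\le1/2$, the logarithm of the product is at least
\[
n\lambda\big(D-\lambda(v+D^2)\big)\ge n\lambda(D/2-\lambda v)=\ell_j .
\]
Thus $m$ is not plausible.
\end{proof}

\subsection{Defining the Adaptive}

The \emph{optimistic adaptive} keeps a list of outcomes for each pair. After
each input it records the outcome of the first call made with each pair, where
calls are ordered by their start. Entries $2^j,\dots,2^{j+1}-1$ of a list form
its \emph{batch} $j$. The \emph{level} of a pair is the index of its last
complete batch, or $-1$ if its list is empty. A pair at level $j$ thus moves up
after it has been used on $2^{j+1}$ inputs. Put
\[
B_{x,j}f=\lcb\big((z[f])_{z\text{ in batch }j\text{ of }x}\big),
\qquad B_{x,-1}f=0 .
\]
With $j(x)$ the current level of $x$, the Q-table is computed bottom-up by
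\begin{equation}\label{eq:table}
Q(x)=B_{x,j(x)}V,\qquad V(s)=\min_aQ(s,a).
\end{equation}
Throughout the next input the adaptive follows a policy that attains these
minima. In the interface of \cite{BEFP} it has the following shape, where
\texttt{qTable} is \eqref{eq:table} and \texttt{record} appends an outcome to
its list.
\begin{verbatim}
  instance Adaptive Optimistic where
    type Value    Optimistic = Context -> Action
    type Feedback Optimistic = [((Context,Action),Outcome)]
    value o s     = minWrt (qTable o s) actions
    adapt calls o = foldr record o (nubBy ((==) `on` fst) calls)
\end{verbatim}
The table changes only when a level does. Each entry is the solution of a
monotone search in one variable, which we treat as exact. Apart from $N$ and
$A$, the only parameter is $\delta$.

\section{Convergence and Optimality}
\label{sec:conv}

We count mistakes in a way that needs no minimum gap. A call in context $s$ is
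\emph{$\eta$-bad} if the current policy $\pi$ satisfies
$V^\pi(s)-V^*(s)\ge\eta R(s)$. In particular, every call with a pair of
relative gap at least $\eta$ is $\eta$-bad. Let $M(\eta)$ be the number of
inputs, over the entire lifetime of the program, that contain an $\eta$-bad
call at any depth. If costs lie in $[0,1]$ and all nonzero gaps are at least
$\epsilon$, then there are at most $M(\epsilon)$ mistakes. The next theorem
therefore implies \eqref{eq:worst}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every
additive SARF with the optimistic adaptive. With probability at least
$1-\delta$, for all $\eta\in(0,1]$ simultaneously,
\[
M(\eta)\le\frac{C}{\eta}
\Big(\sum_x\frac{L}{\max\{\rho(x),\eta\}}+NA\Lambda^2\Big),
\qquad\text{where }\Lambda=\ln\frac{NA}{\eta\delta},\quad
L=\ln\frac{N\Lambda}{\delta}.
\]
\end{theorem}

\begin{proof}
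We write $\lesssim$ for inequality up to an absolute constant and put
$\rho_\eta(x)=\max\{\rho(x),\eta\}$. Note that $1\le L\le2\Lambda$. Whether an
outcome will be recorded is known before it is drawn. We may therefore generate
all lists in advance as independent, infinite i.i.d.\ sequences, so that every
batch is defined.

By Lemma~\ref{lem:lcb}(b), except with probability
$\frac\delta2\sum_{j\ge0}(j+2)^{-2}\le\delta/2$,
\begin{equation}\label{eq:optimism}
B_{(s,\pi^*(s)),j}V^*\le V^*(s)\quad\text{for all $s$ and $j$.}
\end{equation}
Since $M$ is monotone, it suffices to treat $\eta=2^{-i}$ for $i\ge0$. Fix $i$
and let $\delta'=\delta/(10(i+1)(i+2))$, so that $\ln(1/\delta')\lesssim L$.
Steps 1--4 exclude five events of probability at most $\delta'$ each. Summed
over $i$, these account for the remaining $\delta/2$.

\medskip\noindent\textbf{Step 1: High levels.}
Let $\gamma=\eta/(8N^2)$ and $J=\lceil C_0\Lambda\rceil\ge6$, where $C_0$ is a
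large absolute constant. We claim that, except with probability $\delta'$,
\begin{equation}\label{eq:high}
|B_{x,j}f-P_xf|\le\gamma R(s)
\quad\text{for all $x$, all $j\ge J$ and all $0\le f\le R$.}
\end{equation}
Let $r_u$ be the number of subcalls of $z$ in context $u$. The variables
$c/R(s)$ and $r_uR(u)/R(s)$ for $u<s$ lie in $[0,1]$, and there are at most $N$
of them. The quantity $z[f]/R(s)$ is a combination of them with coefficients in
$[0,1]$. By Hoeffding's inequality,\footnote{An average of $n$ independent
variables in $[0,1]$ differs from its mean by more than $u$ with probability at
most $2e^{-2nu^2}$.} all their averages over batches $j\ge J$ are within
$\gamma/(2N)$ of their means, except with probability
\[
2N^2A\sum_{j\ge J}\exp\big(-2^j\gamma^2/(2N^2)\big)\le\delta'.
\]
By Lemma~\ref{lem:lcb}(a) and (c) with $\lambda=\gamma/2$, the value
$B_{x,j}f/R(s)$ is within $\gamma/4+4\ell_j/(\gamma2^j)\le\gamma/2$ of the batch
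average of $z[f]/R(s)$. Both numerical inequalities hold for large $C_0$,
because $2^J\ge(NA/(\eta\delta))^{C_0\ln2}$. This proves \eqref{eq:high}.

A \emph{profile} $p$ assigns a number in $\{-1,\dots,J\}$ to each pair. It
defines an auxiliary table by
\[
Q_p(x)=\begin{cases}B_{x,p(x)}V_p&\text{if }p(x)<J,\\
P_xV_p&\text{if }p(x)=J,\end{cases}
\qquad V_p(s)=\min_aQ_p(s,a).
\]
We always have $0\le V_p\le R$, and $V_p(s)$ depends only on the lists of
contexts up to $s$. Under \eqref{eq:optimism}, monotonicity and induction give
$V_p\le V^*$.

Let $p(x)=\min\{j(x),J\}$ be the current profile. Then
$|Q(x)-Q_p(x)|\le s\gamma R(s)$ by induction on $s$. Indeed, the induction
hypothesis gives $|z[V]-z[V_p]|\le(s-1)\gamma R(s)$. For $j(x)<J$ we apply the
Lipschitz property, and for $j(x)\ge J$ we apply \eqref{eq:high}. Consequently,
every pair $x$ selected by the adaptive satisfies
\begin{equation}\label{eq:greedy}
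Q_p(x)\le V_p(s)+2N\gamma R(s).
\end{equation}

\medskip\noindent\textbf{Step 2: Noise in the optimal costs.}
Let $\varphi$ be a fixed function of an outcome of $x$ with mean zero and
$|\varphi|\le1$. For $0<\lambda\le1/4$ define
\[
S_{x,j}(\varphi,\lambda)=\lambda\sum_{z\text{ in batch }j\text{ of }x}
\big(4\lambda\varphi(z)^2-\varphi(z)-8\lambda\,\E\varphi^2\big).
\]
The variable $u=4\lambda^2\varphi^2-\lambda\varphi$ satisfies
$|u|\le2\lambda|\varphi|\le1/2$. Hence
$\E e^u\le\E(1+u+u^2)\le1+8\lambda^2\E\varphi^2$, and so
\begin{equation}\label{eq:mgf}
\E\exp S_{x,j}(\varphi,\lambda)\le1 .
\end{equation}
Put $\xi_x(z)=(z[V^*]-P_xV^*)/R(s)$. Let $U_x$ be the maximum of $0$ and all
$S_{x,j}(\xi_x,\lambda)$ with $0\le j<J$ and
$\lambda\in\{2^{-6},\dots,2^{-J}\}$. The $U_x$ are independent, and
$\E e^{U_x}\le1+J^2$. For fixed weights $\alpha_x\in[0,1]$, Jensen's and
Markov's inequalities give, except with probability $\delta'$,
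\[
\sum_x\alpha_xU_x\le\ln(1+J^2)\sum_x\alpha_x+\ln(1/\delta').
\]
We use this twice, with $\alpha_x=1$ and with $\alpha_x=\eta/\rho_\eta(x)$. In
both cases $\sum_x\alpha_x\ge1$. With $L_x=L+U_x$ we obtain
\begin{equation}\label{eq:Lx}
\sum_xL_x\lesssim NAL,\qquad
\sum_x\frac{L_x}{\rho_\eta(x)}\lesssim\sum_x\frac{L}{\rho_\eta(x)} .
\end{equation}

\medskip\noindent\textbf{Step 3: Reuse of outcomes.}
The same batch is priced under many tables, and these tables depend on the
data. We handle this with the profile argument of Zhang, Chen, Lee and Du
\cite{ZCLD}. Put $W_p=(V^*-V_p)_+$ and
$\zeta_{x,p}(z)=(P^0_xW_p-z^0[W_p])/R(s)$.

Let $T=NA(J+1)$. A \emph{chain} is a sequence of $T+1$ profiles that starts at
the constant $-1$ and raises one coordinate by one in each step. There are at
most $(NA)^T$ chains. Levels never decrease, so all profiles of an execution
lie on one chain.

For a fixed chain and $0\le j<J$, let $X_{x,j}$ be the maximum of $0$ and all
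$S_{x,j}(\zeta_{x,p},1/64)$ with $p$ on the chain. Condition on the lists of
all contexts below $s$. This fixes the variables $X$ of those contexts, as well
as the functions $\zeta_{x,p}$ for the pairs of context $s$. The variables
$X_{x,j}$ of context $s$ use disjoint batches and are conditionally
independent. By \eqref{eq:mgf}, each $e^{X_{x,j}}$ has conditional mean at most
$T+2$. Integrating over the contexts from the top down gives
$\E\exp\sum_{x,j}X_{x,j}\le(T+2)^{NAJ}$. By a union bound, except with
probability $\delta'$, every chain satisfies
\begin{equation}\label{eq:X}
\sum_{x,j}X_{x,j}\le NAJ\ln(T+2)+T\ln(NA)+\ln(1/\delta')\lesssim NA\Lambda^2 .
\end{equation}
From now on $X_{x,j}$ refers to a chain that contains the profiles of the
execution.

\medskip\noindent\textbf{Step 4: Weights of the levels.}
In each input that contains an $\eta$-bad call, \emph{mark} the first such
call. Whether a call is marked is determined before its outcome is drawn. Given
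the past, the subtree of the $k$th marked call is therefore a fresh run of the
current policy. Let $\mu_k$ be its weights from Lemma~\ref{lem:tree}, and let
$p_k$ be the current profile.

Fix $x$ and $-1\le j<J$. Let $I_k$ indicate that $p_k(x)=j$ and that the $k$th
marked subtree uses $x$. Let $q_k$ be its conditional mean at the start of that
call. Both are zero if there is no $k$th marked call. Marked calls lie in
different inputs, so $\sum_kI_k\le2^{j+1}$. The conditional mean of $e^{-I_k}$
is at most $e^{-q_k/2}$, so $\exp\sum_{k\le K}(q_k/2-I_k)$ is a
supermartingale. Put $h=\ln(T/\delta')\lesssim\Lambda$. By Ville's
inequality,\footnote{A nonnegative supermartingale that starts at $1$ ever
reaches $e^h$ with probability at most $e^{-h}$.} except with probability
$\delta'$, we have $\sum_kq_k\le2^{j+2}+2h$ for all $x$ and $j$.

Now assume that none of the excluded events occurs, and take any finite
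$K\le M(\eta)$. Lemma~\ref{lem:tree}(a) gives
\begin{equation}\label{eq:w}
w_{x,j}:=\sum_{k\le K:\ p_k(x)=j}\mu_k(x)\le6\max\{2^j,h\}\qquad(-1\le j<J).
\end{equation}
Let $w_x=\sum_{k\le K}\mu_k(x)$.

\medskip\noindent\textbf{Step 5: Adding up.}
Apply Lemma~\ref{lem:tree} to the $k$th marked call with $V=V_{p_k}$, and
denote its quantities by $e_k$, $\tau_{x,k}$ and $g_k$. Put
$G=\sum_{k\le K}g_k$, which is finite. Each marked call is $\eta$-bad, so parts
(b) and (c) of the lemma and $\sigma_x\le1$ give
\begin{equation}\label{eq:G}
\eta K\le\sum_x\rho(x)w_x\le G,\qquad
\sum_x\rho_\eta(x)\sigma_x^2w_x\le G+\eta K\le2G .
\end{equation}
It remains to bound $G$. Write $p=p_k$. By \eqref{eq:greedy}, every pair with
$\mu_k(x)>0$ has
\[
e_k(x)\le2N\gamma+e_k'(x),\qquad\text{where }
e_k'(x)=\big(P_xV_p-Q_p(x)\big)_+/R(s)\le1 .
\]
The terms $2N\gamma$ contribute at most $2N^2\gamma K=\eta K/4\le G/4$ to $G$.
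If $p(x)=J$, then $e'_k(x)=0$. By \eqref{eq:w}, the levels $j<J$ with $2^j<h$
contribute at most $6hT\lesssim NA\Lambda^2$.

Consider a remaining level $j=p(x)$, so that $j<J$ and $n=2^j\ge h$. Since
$V_p\le V^*$, we have
\[
z[V_p]/R(s)=P_xV_p/R(s)+\xi_x(z)+\zeta_{x,p}(z).
\]
The empirical variance of these values is at most the batch average of
$2\xi_x^2+2\zeta_{x,p}^2$. For $\lambda\in\{2^{-6},\dots,2^{-J}\}$,
Lemma~\ref{lem:lcb}(c) thus gives
\begin{align*}
\frac{P_xV_p-Q_p(x)}{R(s)}
&\le\frac1n\sum_z\big(4\lambda\xi_x^2-\xi_x\big)
 +\frac1n\sum_z\Big(\frac{\zeta_{x,p}^2}{16}-\zeta_{x,p}\Big)
 +\frac{2\ell_j}{\lambda n}\\
&\le8\lambda\sigma_x^2+\frac{U_x+2\ell_j}{\lambda n}
 +\frac{\tau_{x,k}^2}{8}+\frac{64X_{x,j}}{n}.
\end{align*}
Here $\ell_j\lesssim L$. Let $\lambda$ be the largest power of two with
$\lambda\le2^{-6}$ and $\lambda\sigma_x\le\sqrt{L_x/n}$. Then
$\lambda\ge2^{-J}$ and $1/\lambda\le64+2\sigma_x\sqrt{n/L_x}$. For an absolute
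constant $C_1$ we get
\[
e_k'(x)\le\frac{\tau_{x,k}^2}{8}
+C_1\Big(\sigma_x\sqrt{\frac{L_x}{2^j}}+\frac{L_x+X_{x,j}}{2^j}\Big).
\]

We multiply by $\mu_k(x)$ and sum. The first term contributes at most $G/4$ by
Lemma~\ref{lem:tree}(c). On the levels considered, $w_{x,j}\le6\cdot2^j$.
Splitting the sum over these levels at $2^j=w_x$ shows that
$\sum_jw_{x,j}2^{-j/2}\lesssim\sqrt{w_x}$. The last term contributes at most a
constant times $J\sum_xL_x+\sum_{x,j}X_{x,j}\lesssim NA\Lambda^2$, by
\eqref{eq:Lx} and \eqref{eq:X}. Moving the two terms $G/4$ to the left, we
arrive at
\[
G\lesssim\sum_x\sigma_x\sqrt{L_xw_x}+NA\Lambda^2
\le\Big(2G\sum_x\frac{L_x}{\rho_\eta(x)}\Big)^{1/2}+NA\Lambda^2 ,
\]
where the second step is Cauchy--Schwarz with \eqref{eq:G}. By \eqref{eq:Lx}
this yields $G\lesssim\sum_xL/\rho_\eta(x)+NA\Lambda^2$. Since $K\le G/\eta$
and $K$ was arbitrary, the theorem follows.
\end{proof}

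To see what relative gaps gain, consider a program in which the second action
of context $s$ returns at cost $2^{s-N}$. The first action calls context $s-1$
twice at no local cost, or returns at cost $2^{-N}$ if $s=1$. All costs lie in
$[0,1]$ and $\epsilon=2^{-N}$. With the threshold prescribed in \cite{BEFP},
the principled adaptive makes more than $4^N$ mistakes. Every suboptimal pair
has relative gap $1/2$, so the optimistic adaptive makes $O(N\ln^2(N/\delta))$.

We next show that the leading term of \eqref{eq:worst} is needed, up to the
factor $\Lambda$ inside the logarithm, even without recursion and with
$\epsilon$ known. The proof is a change of measure in the style of \cite{MT},
summed over the contexts to obtain the factor $\ln N$.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/4$ and $\delta\le1/2$. Suppose that an adaptive makes at most
$M$ mistakes with probability at least $1-\delta$ on every SARF with no
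subcalls, uniformly random input contexts, costs in $\{0,1\}$ and gap at least
$\epsilon$. Then
\[
M\ge\frac{N(A-1)}{64\,\epsilon^2}\ln\frac{N}{8\delta}.
\]
\end{theorem}

\begin{proof}
For each policy $\theta$ we define a program in which $\theta$ is optimal. In
context $s$, action 1 has mean cost $1/2$. If $\theta(s)\ne1$, then action
$\theta(s)$ has mean cost $1/2-\epsilon$. All other actions have mean cost
$1/2+\epsilon$. Let $E_\theta$ be the event that the adaptive departs from
$\theta$ at most $M$ times, so that $\Pr_\theta(E_\theta)\ge1-\delta$. Every
context occurs infinitely often almost surely, so these events are disjoint up
to null sets.

Suppose that $\theta(s)=1$ and $a\ne1$, and let $\theta'$ be $\theta$ with its
value at $s$ changed to $a$. Stop the execution when departure number $M+1$
from $\theta$ is selected, and let $n_{s,a}$ count the earlier uses of $(s,a)$.
The stopped history determines $E_\theta$. By the chain rule, the relative
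entropy between its laws under $\theta$ and $\theta'$ is
\[
2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\cdot\E_\theta n_{s,a}
\le16\epsilon^2\,\E_\theta n_{s,a}.
\]
By data processing, it is at least
$\Pr_\theta(E_\theta)\ln(1/\Pr_{\theta'}(E_\theta))-\ln2$. Hence
\[
\Pr\nolimits_{\theta'}(E_\theta)\ge
\tfrac14\exp(-32\epsilon^2\,\E_\theta n_{s,a}).
\]

For a fixed $\theta'$, the policies $\theta$ that lead to it in this way are
distinct and differ from $\theta'$. Their probabilities
$\Pr_{\theta'}(E_\theta)$ thus sum to at most $\delta$. We average this over
the product distribution $q$ that gives probability $1/2$ to action 1 and
$1/(2(A-1))$ to each other action. Since $q(\theta')=q(\theta)/(A-1)$,
\[
\delta\ge\frac14\sum_\theta\ \sum_{s:\theta(s)=1}\ \sum_{a\ne1}
\frac{q(\theta)}{A-1}\exp(-32\epsilon^2\,\E_\theta n_{s,a}).
\]
The weights $q(\theta)/(A-1)$ in this sum add up to $N/2$, and for each
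$\theta$ the counts $n_{s,a}$ add up to at most $M$. Jensen's inequality gives
$\delta\ge\frac N8\exp\big(-64\epsilon^2M/(N(A-1))\big)$, which is the claim.
\end{proof}

Together the two theorems show that the optimal mistake bound for additive
SARFs with costs in $[0,1]$ and gap $\epsilon\le1/4$ is
\[
\Theta\big(NA\,\epsilon^{-2}\ln(N/\delta)\big)
\]
whenever $\delta\le1/16$, $\epsilon\Lambda^2\le\ln(N/\delta)$ and
$\Lambda\le N/\delta$. In this range, recursion of any depth and width costs
only a constant factor over a program that makes no calls at all.

\section{Related Work}
\label{sec:rel}

An additive SARF with at most one subcall per call is an acyclic Markov
decision process (MDP). Bounds on the number of bad episodes that hold at all
accuracies were introduced by Dann, Lattimore and Brunskill \cite{DLB} under
the name Uniform-PAC. The closest earlier result we know is that of Dann, Li,
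Wei and Brunskill \cite{DLWB}. For $N$ states, horizon $H$ and accuracy
$\eta H$ it is
\[
\tilde O\big((NA\eta^{-2}+N^2AH^2\eta^{-1})\ln(1/\delta)\big).
\]
Their model allows states to repeat, which ours does not. For acyclic MDPs,
which include time-inhomogeneous episodic ones, Theorem~\ref{thm:main} removes
the factor $NH^2$ from the second term and reduces the logarithms in the first
to $L$. It also counts errors at every depth, each at its own scale.

Zhang, Chen, Lee and Du \cite{ZCLD} prove a regret bound of
$O\big((SAH^3K\log^5(SAHK/\delta))^{1/2}\big)$ for $K$ episodes and $S$ states
per layer, with no term quadratic in $S$. The doubling batches, the monotone
optimistic backup and the union bound over profiles that we use all come from
their algorithm and its analysis. Zamir, Boone, Zurek and Chen \cite{ZBZC}
remove the logarithms for large $K$. These bounds concern MDPs without
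branching. They grow with $K$, so they do not by themselves limit the total
number of mistakes.

Gap-dependent regret bounds for MDPs are due to Simchowitz and Jamieson
\cite{SJ}, Xu, Ma and Du \cite{XMD}, and Chen et al.\ \cite{CZZFD}. They grow
with $\log K$ and contain terms polynomial in $H$. Our last Cauchy--Schwarz
step, which weights gaps by variances, resembles the one in \cite{CZZFD}. The
bound of \cite{XMD} has no inverse-gap term for uniquely optimal actions, and
in that respect it is finer than ours. Its ``decided'' states are close in
spirit to the stable contexts of \cite{BEFP}.

For branching processes, Hahn et al.\ \cite{Hahn} study the convergence of
Q-learning in the limit. Du and Chen \cite{DC} prove regret bounds that depend
on the depth, assuming that a call has at most one subcall in expectation.
Lemma~\ref{lem:tree}(c) is a range-weighted form of the total variance argument
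used in \cite{AOM,DC}. The weighting is what lets us record one outcome per
pair and input, however many calls the input makes.

\section{Conclusions and Future Work}
\label{sec:concl}

We showed that the convergence theorem of \cite{BEFP} needs both a different
adaptive and a restriction on costs once the recursive calls are random. For
additive costs we proved a bound that requires no known gap, adapts to the
scale of each context, and is optimal up to a constant over a wide range of
parameters.

Two questions remain. First, our bounds do not match for all parameters. For
constant $\epsilon$, $A$ and $\delta$ they are of order $N\ln^2N$ and $N\ln N$,
and in this regime we do not recover the rate stated in \cite{BEFP}. Second,
the optimistic adaptive stores outcomes, whereas the principled adaptive stores
only a Q-table. We do not know whether Theorem~\ref{thm:main} can be achieved
with so little memory.

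\end{document}
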